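# Undetectable Cardinality Repairs of Causal Claims: Tight Bounds under Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

A cardinality repair deletes a few tuples so that an estimated average treatment effect (ATE) lands in a chosen range. Existing work fixes an estimator and searches for such a repair. We ask how small a repair can be if it must mislead every estimator and escape every test.

We answer this up to constant factors in a nonparametric model. There are $n$ independent tuples, with bounded outcomes, overlap, and $d$ continuous confounders whose density is bounded below. The propensity score and outcome regressions have Hölder smoothness $s$, and the confounder density has smoothness $\gamma\ge s$. Consider a small shift $\Delta$ that is at least a constant multiple of the minimax estimation error. In the worst case over the model, an undetectable repair costs
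$$\Theta\big(\min\{n\Delta,\;n^2\Delta^{1+d/(2\gamma)}\}\big)$$
deletions. We construct populations on which an online rule of this cost leaves a database distributed *exactly* as an honest sample, with randomly missing rows, from a population with a different ATE. Conversely, we give an audit that, after any sufficiently smaller deletion, either raises an alarm or reports the ATE to within $\Delta$.

If alarms are forbidden, or tuples may be updated, the cost is given by the same formula with $s$ in place of $\gamma$. Hiding a deletion can therefore be polynomially more expensive than hiding an update.

## 1 Introduction

Gabbay et al. [1] measure the robustness of a causal claim by the fewest deletions that move its estimate into a target range, a problem they call CaRET. Two of their empirical findings are unsettling. Repairs computed for one estimator also moved other estimators, and standard outlier detectors did not find the tuples responsible. A tool for stress-testing a claim can thus also manufacture one, and a reader sees only the rows that survive. **How many tuples must be deleted to change a causal conclusion, whichever estimator is used, without leaving a statistical trace?**

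For a bounded sample mean, a shift of $\Delta$ takes order $n\Delta$ deletions. We show that adjusting for confounders can make a hidden shift polynomially cheaper, and we determine when it does. Our answers have the form
$$K_\sigma(n,\Delta)=\min\{n\Delta,\;n^2\Delta^{1+d/(2\sigma)}\}.$$
Here $\sigma$ is either the smoothness $s$ of the propensity score and outcome regressions, or the smoothness $\gamma\ge s$ of the confounder density.

**Example 1.1 (Eight confounders).** Let $d=8$ and $s=1$, so that the best error on clean data is of order $n^{-1/3}$. Let $\Delta$ be a large constant multiple of this error. Our results give the following worst-case costs against the best possible analyst.

| Goal of the repair | $\gamma=1$ | $\gamma=8/7$ | $\gamma\ge4/3$ |
|---|---|---|---|
| Force error $\Delta$ by deletions, possibly noticed | $n^{1/3}$ | $n^{1/3}$ | $n^{1/3}$ |
| Force error $\Delta$ by unnoticed updates | $n^{1/3}$ | $n^{1/3}$ | $n^{1/3}$ |
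| Force error $\Delta$ by unnoticed deletions | $n^{1/3}$ | $n^{1/2}$ | $n^{2/3}$ |

In the last column, order $n^{1/3}$ deletions defeat every estimator. An analyst who may reject the database cannot be misled by fewer than order $n^{2/3}$.

We prove the following results in the model of Section 3.

- **An undetectable repair (Theorem 4.1, Section 5).** Take any target population $Q$ with binary outcome in the interior of the model. We construct a random population whose ATE differs from that of $Q$ by about $\Delta$. Deleting $O(K_\gamma)$ tuples in expectation turns its sample into an exact honest sample from $Q$.
- **A matching audit (Theorem 4.2, Section 6).** One procedure either detects or withstands every deletion of size at most a constant multiple of $K_\gamma$. It does so for all shifts above a constant multiple of the estimation error simultaneously.
- **A separation (Theorem 4.3, Corollary 4.4).** Without alarms, or against updates, the threshold is $K_s$. Hidden deletions can be cheaper than order $n\Delta$ exactly when $\gamma<2sd/(4s+d)$.

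These results address two directions proposed in [1]: treating the database as a random sample, and comparing deletions with updates. All proofs are in the Appendix.

## 2 Related work

**Data dropping.** Broderick et al. [2] approximate the most influential deletions for a given estimator. Algorithms and certificates for least squares appear in [3, 4, 5]. Konrad and Kuschnig [6] give inference for the population fraction whose loss overturns a regression, and K. Kim [7] audits causal estimates against appended records. These works hold the estimator fixed and start from the unaltered data. We optimize over all procedures, and our auditor never sees the deleted tuples.

**Functional estimation.** The clean-data rate $r_n$ below is classical for integral functionals [8, 9] and treatment effects [10, 11]. We take from this literature the use of random bumps in lower bounds and of higher-order expansions around a pilot estimate.

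**Privacy and contamination.** Acharya, Sun and Zhang [12] use Hamming couplings and low-sensitivity statistics for private testing. I. Kim [13] obtains sharp rates for private testing of smooth densities. The count $n^2\Delta^{1+d/(2\sigma)}$ is the analogue of the sparse regime in [12], and the lower bound in our comparison result, Theorem 4.3, follows their method. A Hamming coupling alters both samples, so it does not give a hidden deletion. Theorem 4.2 shows that the two notions can have different exponents. Adaptive and oblivious adversaries are compared in [14, 15].

**Stealthy sampling and testing.** Fukuchi et al. [16] construct biased subsamples that fake fairness and are hard to detect. Our repair is a form of rejection sampling; see [17] for another use of online thinning. Collision counting goes back to [18], and our reject-or-be-correct guarantee has the form used in testable learning [19]. To our knowledge, the cost of a hidden deletion has not previously been determined for nonparametric treatment effects.

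## 3 Background on Causal Inference

**Causal inference and ATE.** A tuple is $t=(Z,T,Y)$, with confounders $Z\in[0,1]^d$, treatment $T\in\{0,1\}$ and outcome $Y\in[0,1]$. As in [1], we assume that $Z$ suffices for adjustment. Let $f$ be the density of $Z$, and put
$$U=\big(TY,\;T(1-Y),\;(1-T)Y,\;(1-T)(1-Y)\big),\qquad p(z)=f(z)\,\mathbb E[U\mid Z=z].$$
The adjustment formula becomes
$$\mathrm{ATE}(P)=\int\varphi(p(z))\,dz,\qquad \varphi(p)=\Big(\sum_{j=1}^4p_j\Big)\Big(\frac{p_1}{p_1+p_2}-\frac{p_3}{p_3+p_4}\Big).\tag{1}$$
For binary $Y$, the coordinates of $p$ are the densities of the four *types* of tuple.

**The model.** The Hölder norm $\|\cdot\|_\sigma$ is the maximum of the sup norms of all derivatives of order less than $\sigma$ and the $(\sigma-\lceil\sigma\rceil+1)$-Hölder constants of those of order $\lceil\sigma\rceil-1$. Fix $0<s\le\gamma$, $B>1$ and $0<\eta<1/2$. The model $\mathcal P$ consists of the populations satisfying
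$$\|p_j\|_s\le B,\qquad\|f\|_\gamma\le B,\qquad p_1+p_2\ge\eta,\qquad p_3+p_4\ge\eta.$$
Up to constants, this says that the propensity score and outcome regressions are $s$-smooth, that $f$ is $\gamma$-smooth and bounded below, and that overlap holds.

A population is *interior* if $Y$ is binary, these inequalities are strict, and every $p_j$ is positive. An example is the *flat* population, with binary $Y$ and $p\equiv(\frac14,\frac14,\frac14,\frac14)$.

**Notation.** Put
$$r_n=n^{-\min\{1/2,\;4s/(4s+d)\}},\qquad R_\sigma(n,k)=r_n+\frac kn+\Big(\frac k{n^2}\Big)^{2\sigma/(2\sigma+d)}.$$
Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $d,s,\gamma,B,\eta$ unless stated otherwise. Throughout, $n$ is sufficiently large. An *$h$-cell* is a cube of the regular grid of side $h$ on $[0,1]^d$.

## 4 Problem Formulation

A database has $n$ positions, each holding a tuple or a blank. A *sample* $D$ from $P$ has independent entries with law $P$. We write $D\setminus\Gamma$ for the result of blanking the positions in $\Gamma$. The auditor therefore knows how many rows were excluded.

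Rows also go missing innocently. An *honest database from $P$* is a sample in which each entry is blanked independently with some common probability $\theta\in[0,1]$.

**Problem 1 (Auditing a repair).** A *$(k,\Delta)$-audit* is a procedure, possibly using a random seed, that outputs a number or an alarm. It must satisfy two conditions for every $P\in\mathcal P$.

1. For every $\theta$, it raises an alarm on an honest database from $P$ with probability at most $0.1$.
2. With probability at least $0.9$ over the seed and a sample $D$ from $P$, the following holds for every $\Gamma$ with $|\Gamma|\le k$: on $D\setminus\Gamma$, it raises an alarm or outputs a number within $\Delta$ of $\mathrm{ATE}(P)$.

Let $\Delta_{\rm del}(n,k)$ be the infimum of the $\Delta$ for which such an audit exists. Define $\Delta_{\rm est}$ in the same way with alarms forbidden. Define $\Delta_{\rm upd}$ with alarms allowed, but with condition 2 covering arbitrary changes to at most $k$ entries.

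**Theorem 4.1 (Undetectable repair).** Let $Q$ be interior and let $\Delta\ne0$ be sufficiently small in absolute value. There are a random population $P\in\mathcal P$ and a randomized online deletion rule with the following properties, where constants may depend on $Q$.

1. The difference $\mathrm{ATE}(P)-\mathrm{ATE}(Q)$ has mean $\Delta$ and variance $O(|\Delta|/n)$.
2. Draw $P$, draw a sample $D$ from $P$, and apply the rule. The result $D\setminus\Gamma$ has exactly the law of an honest database from $Q$.
3. $\mathbb E|\Gamma|\lesssim K_\gamma(n,|\Delta|)$.

The rule knows $Q$ and $\Delta$, but not the realized $P$ or the estimator. Suppose that an estimator lands in $\mathrm{ATE}(Q)\pm\epsilon$ with probability $1-\delta$ on this honest database. Then $\Gamma$ is a feasible CaRET solution for that estimator and range with the same probability. Likewise, any test applied to the surviving rows fires at exactly its false-alarm rate.

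**Theorem 4.2 (Optimal audit).** For $0\le k\le n$,
$$\Delta_{\rm del}(n,k)\asymp R_\gamma(n,k).$$
One audit attains the upper bound for all $k$ simultaneously.

**Theorem 4.3 (No alarms, or updates).** For $0\le k\le n$,
$$\Delta_{\rm est}(n,k)\asymp\Delta_{\rm upd}(n,k)\asymp R_s(n,k).$$

**Corollary 4.4.** There are constants $C_0,c_0>0$ such that, for $C_0r_n\le\Delta\le c_0$, the largest $k$ admitting a $(k,\Delta)$-audit is $\Theta(K_\gamma(n,\Delta))$. Without alarms, or against updates, it is $\Theta(K_s(n,\Delta))$. Moreover, $K_\gamma\asymp n\Delta$ throughout this range if and only if $\gamma\ge2sd/(4s+d)$.

## 5 The Undetectable Repair

A rough confounder density produces a small excess of tuples that lie close together. We store the entire change in the ATE in this excess, and then delete the excess.

Fix a smooth nonzero bump $\psi$ with values in $[0,1]$ and compact support in $(0,1)^d$. Let $\psi_C$ be its rescaled copy on an $h$-cell $C$, and suppose that the number of cells $M=h^{-d}$ is even. Draw $\xi\in\{\pm1\}^M$ uniformly subject to $\sum_C\xi_C=0$. Write $q$ for the density of $Q$ and $\mathbf e_j$ for the $j$th unit vector. For one type $j$ and an amplitude $a>0$, define
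$$p_\xi=q+a\sum_C\xi_C\psi_C\,\mathbf e_j.\tag{2}$$
The signs are balanced, so $p_\xi$ has total mass one. Appendix A.1 chooses $h$, $a$ and $j$.

For a tuple $t$ in cell $C$, we can write $p_\xi(t)=q(t)(1+\xi_Cv(t))$, where
$$0\le v(t)\le\bar v:=a/\min q\le1/2.$$
Because $v$ is nonnegative, observing a tuple is never evidence that its own cell has a negative sign. This is what makes deletions alone sufficient.

**Algorithm 1 (Online repair).**

1. Set $\theta=6\bar v^2n/M$.
2. For $i=1,\dots,n$, let $C$ be the cell of $t_i$. Compute $\bar\xi_C=\mathbb E[\xi_C\mid t_1,\dots,t_{i-1}]$, conditioning on deleted tuples as well as kept ones.
3. Keep $t_i$ with probability $(1-\theta)/(1+\bar\xi_Cv(t_i))$.

The next lemma shows that this ratio never exceeds one.

**Lemma 5.1.** After every history of at most $n$ tuples, every cell satisfies $\bar\xi_C\ge-6\bar vn/M$.

## 6 The Audit Framework

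At low smoothness, an accurate estimator relies on rare pairs and triples of nearby tuples, which are cheap to destroy. However, deletion can only *lower* the number of such configurations. Their expected number depends only on $f$. When $f$ is smoother than the outcome regressions, this number can be predicted from configurations that are much more plentiful. The audit compares the observed count with that prediction.

Fix a dyadic $H$ with $H^{2s+d}\asymp(\log n)/n$, and put $\rho=H^s$. We call $H$-cells *coarse*. For a function $g$, let $\bar g_h$ be the function obtained by averaging $g$ over each $h$-cell.

### 6.1 A Low-Influence Estimator

We use the same estimator for the ATE and for the predicted count. Its input has i.i.d. entries, each blank or a pair $(Z,U)$, where $U$ is a nonnegative vector whose coordinates sum to one. Define $p$ by $\int_Ep=\mathbb E[U\mathbf 1\{Z\in E\}]$, with blanks contributing zero. The target is $\Phi=\int\varphi(p)$. There are two cases.

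- **Case I.** The input is a sample from $P\in\mathcal P$, and $\varphi$ is given by (1). Put $\sigma=s$, let $\pi$ be the identity map, and let
$$\mathcal X=\{x\in[-1,B+1]^4:\ x_1+x_2\ge\eta/2,\ x_3+x_4\ge\eta/2\}.$$
- **Case II.** We have $p=\frac12(\bar g_h,\bar g_H)$, where $\|g\|_\gamma\le B$ and $h\le H$ is dyadic. The function $\varphi$ is a polynomial of degree at most five with $O(1)$ coefficients. Put $\sigma=\gamma$, let $\pi$ round each point to the center of its $h$-cell, and let $\mathcal X=[-1,B+1]^2$.

For a dyadic cell $C$, let $V_m(C)$ be the space of functions on $C$ that are polynomials of degree at most $m$ in $\pi(z)$. Put $\ell=\lceil\gamma\rceil$ and $n_0=\lfloor n/11\rfloor$.

Given $\Delta\in[r_n,1]$, let $N=N_\sigma=K_\sigma(n,\Delta)/\Delta$. Then $r_n^{-2}\le N\le n$. For $j=2,3$, choose a dyadic *fine* side $h_j$ such that
$$\lambda_j:=n_0h_j^d\le\frac1{2B},\qquad n\lambda_j^{\,j-1}\asymp N.\tag{3}$$
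Thus about $N$ pairs share an $h_2$-cell, and about $N$ triples share an $h_3$-cell. Note that $h_j\le H$.

For a coarse cell $G$, let $J_G$ be the kernel of the $L^2$ projection onto $V_\ell(G)$. For a fine cell $C$, let $J_C$ be the kernel of the projection onto $V_{5\ell}(C)$. Finally, put
$$\kappa(\beta)=\int_0^1(1-\beta x)^{1/n_0-1}\,dx.$$

The estimator $F$ is computed in five steps.

1. **Trim.** In each coarse cell, keep only the first $\lfloor2BnH^d\rfloor$ tuples. A database is *uncrowded* if this step removes nothing.
2. **Split.** Use eleven fixed disjoint groups of $n_0$ positions: a pilot group, a linear group, three main groups, and two helper groups for each main group.
3. **Pilot.** On each coarse cell $G$, form $n_0^{-1}\sum J_G(z,Z)U$, summing over its pilot tuples. Let $\hat p(z)$ be the nearest point of $\mathcal X$.
4. **Local residuals.** Fix $j\in\{2,3\}$, an $h_j$-cell $C$, and a main group $i\le j$.
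   - Let $W(z)=J_C(z,Z)U/n_0$ for that group's first tuple in $C$. If there is none, let $W=0$.
   - Let $I'$ and $I''$ indicate whether its two helper groups have a tuple in $C$.
   - Let $\hat m$ be the coordinate sum of $\int_C\hat p$, clipped to $[0,1/(2n_0)]$. Put $\hat\beta=1-(1-\hat m)^{n_0}$.

   On $C$, define
$$\hat u^i_j=\Big[\kappa(\hat\beta)+\kappa'(\hat\beta)(I'-\hat\beta)+\tfrac12\kappa''(\hat\beta)(I'-\hat\beta)(I''-\hat\beta)\Big]W-\hat p.\tag{4}$$
5. **Output.**
$$F=\int\big(\varphi(\hat p)-\varphi'(\hat p)[\hat p]\big)+\frac1{n_0}\sum_{\text{linear group}}\varphi'(\hat p(Z))[U]+\sum_{j=2}^3\frac1{j!}\int\varphi^{(j)}(\hat p)[\hat u_j^1,\dots,\hat u_j^j].$$

Using one tuple per group and cell limits each tuple's influence. The bracket in (4) corrects the bias that this creates.

**Proposition 6.1.** In both cases, the following hold.

1. For $x$ larger than a constant, $\Pr[|F-\Phi|>x\Delta]\lesssim(r_n/(x\Delta))^2+n^{-2}$.
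2. Changing one entry of any database changes $F$ by $O(1/N_\sigma)$.

### 6.2 Checksums

Take the groups and scales of the Case I estimator. Let $C$ be an $h_j$-cell inside the coarse cell $G$. Write $x_G$ for the number of pilot tuples in $G$, $y_C$ for the number of helper tuples in $C$, and $n_C^i$ for the number of tuples of main group $i$ in $C$. For $j=2,3$, define the *checksum*
$$S_j=\sum_Ch_j^d\Big(1+\frac{x_G}{n_0H^d}\Big)(1+y_C)\prod_{i=1}^j\Big(1+\frac{n_C^i}{\lambda_j}\Big).$$
It uses neither treatments nor outcomes. The factor involving $x_G$ is needed because a repair could spare the close pairs and corrupt the pilot near them.

**Lemma 6.2.**

1. On an honest database from $P\in\mathcal P$, put $g=(1-\theta)f$. Then $\operatorname{Var}S_j\lesssim r_n^2$, and
$$\mathbb ES_j=\Psi_j:=\int(1+\bar g_H)(1+6\lambda_j\bar g_{h_j})(1+\bar g_{h_j})^j.$$
2. For every uncrowded $D$ and every $D'=D\setminus\Gamma$, the Case I estimator satisfies
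$$|F(D)-F(D')|\lesssim\frac{|\Gamma|}n+\sum_{j=2}^3\big(S_j(D)-S_j(D')\big).$$

To estimate $\Psi_j$, attach an independent seed, including a fair coin, to each position. On heads, redraw $Z$ uniformly in its $h_j$-cell and set $U=(1,0)$. On tails, redraw it uniformly in its coarse cell and set $U=(0,1)$. Blanks stay blank.

The transformed entries are i.i.d. with $p=\frac12(\bar g_{h_j},\bar g_H)$, so $\Psi_j$ is a Case II target. Let $\hat\Psi_j$ be its estimator, with the same $\Delta$ and its own fine scales. One deletion changes $\hat\Psi_j$ by only $O(1/N_\gamma)$.

**Algorithm 2 (Audit).** Let $A$ be a sufficiently large constant.

1. Let $k$ be the number of blanks. Choose the least $\Delta\in\{r_n,2r_n,4r_n,\dots\}$ with $\Delta\ge R_\gamma(n,k)$. If $\Delta>1$, output $0$ and stop.
2. Compute $F$, $S_2$, $S_3$, $\hat\Psi_2$ and $\hat\Psi_3$ for this $\Delta$.
3. Raise an alarm if $S_j<\hat\Psi_j-2A\Delta$ for some $j$. Otherwise output $F$.

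## 7 Conclusion & Future Work

In the model studied here, the cost of hiding a cardinality repair is governed by the smoothness of the confounder density. The regressions determine how small a shift can be resolved, but they do not otherwise enter that cost. Updates behave differently, because they can alter nearby tuples while preserving their number.

The bounds are worst-case over the model, and they do not say that every database has a cheap hidden repair. The audit needs the model parameters and the original row count. Its false-alarm guarantee covers only rows missing completely at random. We have not optimized its constants or evaluated it empirically. The case $\gamma<s$, unequal smoothness of the propensity score and outcome regressions, and categorical confounders with many values remain open.

## Appendix A: Proofs

### A.1 Proofs of Lemma 5.1 and Theorem 4.1

*Proof of Lemma 5.1.* Define
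$$\omega_C=\prod_t\frac{1+v(t)}{1-v(t)},$$
where the product is over past tuples in $C$. Since $0\le v\le\bar v\le1/2$, we have $\omega_C\ge1$ and $\sum_C\log\omega_C\le3\bar vn$. The posterior probability of a balanced $\xi$ is proportional to $\prod_{C:\xi_C=1}\omega_C$.

Let $C_*$ be a cell of least weight. Exchanging the signs of $C$ and $C_*$ shows that, under the posterior,
$$\Pr[\xi_C=-1,\xi_{C_*}=1]=\frac{\omega_{C_*}}{\omega_C}\Pr[\xi_C=1,\xi_{C_*}=-1].$$
Consequently,
$$0\le\bar\xi_C-\bar\xi_{C_*}\le2\Big(1-\frac{\omega_{C_*}}{\omega_C}\Big)\le2\Big(1-\frac1{\omega_C}\Big)\le2\log\omega_C.$$
Summing over $C$ and using $\sum_C\bar\xi_C=0$ gives $-M\bar\xi_{C_*}\le6\bar vn$. Since $\bar\xi_C\ge\bar\xi_{C_*}$, the lemma follows. ∎

*Proof of Theorem 4.1.* First suppose that $n|\Delta|^{d/(2\gamma)}\le1$.

**The population.** The bumps are smooth and have disjoint supports, so $\|\sum_C\xi_C\psi_C\|_\sigma\lesssim h^{-\sigma}$ for $\sigma\in\{s,\gamma\}$. Hence there is $c_1>0$ such that, whenever $a\le c_1h^\gamma$, the density (2) belongs to $\mathcal P$ and $\bar v\le1/2$.

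Differentiating (1) gives
$$\partial_1^2\varphi=-\frac{2p_2(p_3+p_4)}{(p_1+p_2)^3},\qquad\partial_2^2\varphi=\frac{2p_1(p_3+p_4)}{(p_1+p_2)^3}.$$
Choose $j=2$ if $\Delta>0$, and $j=1$ otherwise. The mean change in the ATE is
$$\sum_C\int_C\Big(\tfrac12\varphi(q+a\psi_C\mathbf e_j)+\tfrac12\varphi(q-a\psi_C\mathbf e_j)-\varphi(q)\Big).$$
This is continuous in $a$ and has the sign of $\Delta$. Its magnitude lies between $c_2a^2$ and $O(a^2)$, for some $c_2>0$ independent of $h$.

Let $1/h$ be the largest even integer with $c_2c_1^2h^{2\gamma}\ge|\Delta|$. By continuity, some $a\le c_1h^\gamma$ gives mean change exactly $\Delta$. We then have
$$a^2\asymp|\Delta|,\qquad M\asymp|\Delta|^{-d/(2\gamma)}\gtrsim n.$$

The ATE equals a constant plus $\sum_Cb_C\xi_C$, with $|b_C|\lesssim a/M$. Distinct signs have covariance $-1/(M-1)$. The variance is therefore at most $2\sum_Cb_C^2\lesssim|\Delta|/n$, which proves part 1.

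**The repair.** In Algorithm 1, $\theta\lesssim n|\Delta|^{1+d/(2\gamma)}\le|\Delta|$, so $\theta<1$. Given all earlier tuples and coin tosses, $t_i$ has density $q(t)(1+\bar\xi_Cv(t))$ on each cell $C$. By Lemma 5.1 this is at least $(1-\theta)q(t)$, so the retention probabilities are valid.

The conditional density of drawing and keeping $t$ is therefore exactly $(1-\theta)q(t)$. With the remaining probability $\theta$, the output is blank. This law does not depend on the past, which proves part 2. Finally, $\mathbb E|\Gamma|=n\theta\lesssim K_\gamma(n,|\Delta|)$.

**The remaining case.** If $n|\Delta|^{d/(2\gamma)}>1$, then $K_\gamma=n|\Delta|$. Take the fixed population $p=q+x(\mathbf e_1-\mathbf e_2)$. Its ATE exceeds that of $Q$ by $x\int f/(q_1+q_2)$, so a choice with $|x|\le|\Delta|$ gives the shift $\Delta$. Put $\theta=|x|/\min q$, and keep each tuple with probability $(1-\theta)q(t)/p(t)$. All three parts follow. ∎

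### A.2 Proof of Proposition 6.1

**Approximation.** Fix a degree $m$. Uniformly over dyadic cells $C$ and $v\in V_m(C)$,
$$\|v\|_\infty\lesssim|C|^{-1/2}\|v\|_{L^2(C)}.\tag{5}$$
In Case I, this is equivalence of norms after rescaling. In Case II, the rescaled norms are taken on a uniform grid. The Gram matrix of the monomials on this grid converges to a positive definite matrix as the grid is refined. This proves (5) uniformly for all but finitely many grids, and (5) is immediate on each remaining grid.

By (5), the projection kernels are $O(1/|C|)$. The projections are therefore bounded in sup norm.

On every dyadic cell $C$ of side $h'\le H$, each coordinate of $p$ is within $O(h'^\sigma)$ of $V_\ell(C)$ in sup norm. In Case I, this is Taylor's theorem. In Case II, $\bar g_H$ is constant on $C$, and so is $\bar g_h$ if $h'\le h$. If $h'>h$, average a Taylor polynomial of $g$ over the $h$-cells. The result is a polynomial in their centers, with the same error bound.

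**Influence.** We first consider the formula for $F$ without trimming. For an $h_j$-cell $C$, let $I_C^i$ indicate that main group $i$ has a tuple in $C$, and put
$$w_C=h_j^d\prod_{i=1}^j(1+I^i_C/\lambda_j).$$
The function $\kappa$ and its first three derivatives are bounded on $[0,1/2]$, uniformly in $n_0$. Also $|W|\lesssim I_C^i/\lambda_j$. Hence the contribution of $C$ to the order-$j$ term of $F$ is $O(w_C)$. This contribution is also $O(w_C)$-Lipschitz in $\hat p$, in sup norm.

Deleting a tuple cannot increase $w_C$. With weights evaluated before the deletion, we obtain three bounds.

- **(D1)** Deleting a tuple of the linear group changes $F$ by $O(1/n)$.
- **(D2)** Deleting a helper tuple, or a tuple of main group $i\le j$, changes the order-$j$ term by $O(w_C)$, where $C$ is its $h_j$-cell. Main groups $i>j$ do not affect that term.
- **(D3)** In an uncrowded database, deleting a pilot tuple in $G$ changes $F$ by
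$$O\Big(\frac1n+\frac1{nH^d}\sum_{j=2}^3\ \sum_{h_j\text{-cells }C\subseteq G}w_C\Big).$$

For (D3), the pilot changes only on $G$, and by $O(1/(nH^d))$. The cell $G$ has volume $H^d$ and contains $O(nH^d)$ tuples. So the first two terms of $F$ change by $O(1/n)$, and the Lipschitz bound handles the other terms.

By (3), every $w_C$ is $O(1/N)$. Empty cells have $w_C=h_j^d$. In an uncrowded database, it follows that
$$\sum_{C\subseteq G}w_C\lesssim H^d+nH^d/N\lesssim nH^d/N.$$
Thus each deletion from an uncrowded database changes $F$ by $O(1/N)$.

A deletion from an arbitrary database changes its trimmed version by at most one deletion followed by one insertion. All the databases in this sequence are uncrowded. An update is itself a deletion followed by an insertion. This proves part 2.

**The pilot.** Expand the unprojected pilot on $G$ in a basis of $V_\ell(G)$ that is orthonormal for the uniform distribution on $G$. By (5), each coefficient averages $n_0$ independent variables whose size and variance are $O(H^{-d})$. Bernstein's inequality and a union bound show that, with probability $1-O(n^{-2})$, its sup-norm error is
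$$O\Big(H^\sigma+\sqrt{\log n/(nH^d)}\Big)=O(\rho).$$
On this event the projection onto $\mathcal X$ does nothing, so $\hat p$ has coordinates in $V_\ell(G)$.

A Chernoff bound shows that the database is uncrowded with probability $1-O(n^{-2})$. It therefore suffices to analyze the untrimmed formula, conditionally on a pilot for which $u:=p-\hat p$ is $O(\rho)$.

**The local residuals.** Fix an $h_j$-cell $C$, and let $\Pi$ be the projection onto $V_{5\ell}(C)$. Put $m=\Pr[Z\in C]$. A group has a tuple in $C$ with probability $\beta=1-(1-m)^{n_0}\le1/2$. Direct integration gives $\beta\kappa(\beta)=n_0m$, and hence
$$\mathbb EW=\Pi p/\kappa(\beta).$$

We have $|\beta-\hat\beta|\le n_0|m-\hat m|\lesssim\rho$. By independence, the mean of the bracket in (4) is the quadratic Taylor polynomial of $\kappa$ at $\hat\beta$, evaluated at $\beta$. It therefore equals $\kappa(\beta)+O(\rho^3)$. Since $\kappa\ge1$,
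$$\mathbb E\hat u^i_j=u-e+O(\rho^3),\qquad e:=p-\Pi p=O(h_j^\sigma).$$

**Bias.** Write $L=\varphi^{(j)}(\hat p)$. The residuals $\hat u_j^i$ are conditionally independent across $i$, and $|e|\lesssim\rho$. Thus, on $C$,
$$\mathbb EL[\hat u_j^1,\dots,\hat u_j^j]=L[u,\dots,u]-jL[u,\dots,u,e]+O(\rho^{j-2}h_j^{2\sigma}+\rho^4).$$

We claim that the coordinates of $L[u,\dots,u,\cdot]$ are within $O(\rho^{j-2}h_j^\sigma)$ of $V_{5\ell}(C)$. In both cases, $u$ is within $O(h_j^\sigma)$ of a vector of size $O(\rho)$ with coordinates in $V_\ell(C)$. It remains to approximate $L$.

- In Case II, the entries of $L$ already belong to $V_{3\ell}(C)$.
- In Case I, $\hat p$ is a bounded polynomial on the coarse cell, so the derivatives of $L$ of order $i$ are $O(H^{-i})$. Hence $L$ is within $O((h_j/H)^s)$ of $V_\ell(C)$. This adds an error of order $\rho^{j-1}(h_j/H)^s=\rho^{j-2}h_j^s$.

Multiplying the approximants proves the claim.

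Since $e$ is orthogonal to $V_{5\ell}(C)$, the term linear in $e$ has integral $O(|C|\rho^{j-2}h_j^{2\sigma})$ over $C$. The first two terms of $F$ have mean $\int(\varphi(\hat p)+\varphi'(\hat p)[u])$. Taylor's theorem on the convex set $\mathcal X$ now gives
$$|\mathbb EF-\Phi|\lesssim\rho^4+h_2^{2\sigma}+\rho h_3^{2\sigma}.$$

Each term is $O(\Delta)$. First, $\rho^4\asymp(\log n/n)^{4s/(2s+d)}\lesssim r_n\le\Delta$. Second, $h_2^d\asymp N/n^2\le\Delta^{d/(2\sigma)}$. Third, (3) gives $h_3^2\asymp h_2n^{-1/d}$, and $n^{-\sigma/d}\lesssim\rho$. Therefore $\rho h_3^{2\sigma}\lesssim\rho^2\sqrt\Delta\lesssim\Delta$.

**Variance.** By the Efron–Stein inequality, the conditional variance is at most the sum, over non-pilot positions, of the mean squared change caused by deleting that entry.

Condition also on one such entry lying in $C$. A main group not containing the entry satisfies $\mathbb E(1+I_C^i/\lambda_j)^2\lesssim1/\lambda_j$. A main group containing it contributes at most $4/\lambda_j^2$. Therefore
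$$\mathbb Ew_C^2\lesssim h_j^{2d}\lambda_j^{-j-1}\asymp\frac1{nN}.$$
By (D1) and (D2), the variance is $O(1/N)=O(r_n^2)$. Chebyshev's inequality proves part 1. ∎

### A.3 Proof of Lemma 6.2

**Part 1.** The formula for the mean follows from independence of the groups. Write $S_j=\sum_Ch_j^dX_GE_C$, where $X_G$ is the pilot factor and $E_C$ is the product of the remaining factors. Binomial moments give
$$\mathbb EX_G^2\lesssim1,\qquad\mathbb EE_C\lesssim1,\qquad\mathbb EE_C^2\lesssim\lambda_j^{-j}.$$

Multinomial counts in distinct cells are negatively correlated. Applying this to each independent nonnegative factor shows that $\operatorname{Cov}(E_C,E_{C'})\le0$ for $C\ne C'$. Hence
$$\mathbb E\operatorname{Var}(S_j\mid\text{pilot group})\lesssim h_j^d\lambda_j^{-j}\asymp1/N_s.$$
The conditional mean of $S_j$ is a constant plus an average of $n_0$ independent bounded variables, so its variance is $O(1/n)$. Both contributions are $O(r_n^2)$.

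**Part 2.** Delete the tuples of $\Gamma$ one at a time. Every intermediate database is uncrowded, and $S_j$ never increases.

- Deleting a helper tuple in $C$ lowers $S_j$ by at least $w_C$.
- Deleting a tuple of main group $i\le j$ in $C$ lowers it by at least
$$h_j^d\lambda_j^{-1}\prod_{i'\ne i}(1+I_C^{i'}/\lambda_j)\ge w_C/2.$$
- Deleting a pilot tuple in $G$ lowers it by at least $(n_0H^d)^{-1}\sum_{C\subseteq G}w_C$.

Comparing with (D1)–(D3), each step changes $F$ by at most a constant times the sum of $1/n$ and the drop in $S_2+S_3$. Summing over the steps proves the bound. ∎

### A.4 Upper bounds in Theorems 4.2 and 4.3

Consider an honest database $D$ from $P\in\mathcal P$. Apply Proposition 6.1 to $\hat\Psi_j$ and Chebyshev's inequality to $S_j$, at every level $\Delta=2^ir_n\le1$. With failure probability $O(A^{-2}\sum_i4^{-i}+n^{-2}\log n)$, all levels and both values of $j$ satisfy
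$$|S_j(D)-\Psi_j|\le A\Delta,\qquad|\hat\Psi_j(D)-\Psi_j|\le A\Delta.\tag{6}$$
On this event, Algorithm 2 raises no alarm, whichever level it selects. Taking $A$ large gives condition 1 of Problem 1.

Now let $D$ be a full sample. For large $A$, with probability at least $0.9$, it is uncrowded, satisfies (6), and has $|F(D)-\mathrm{ATE}(P)|\le A\Delta$ at every level. Fix such a sample and seed.

Let $D'=D\setminus\Gamma$ for any $\Gamma$, and put $k=|\Gamma|$. The selected level satisfies $\Delta\le2R_\gamma(n,k)$. If $\Delta>1$, the output $0$ is within $\Delta$ of the ATE. Otherwise, $\Delta\ge R_\gamma(n,k)$ implies $k\le K_\gamma(n,\Delta)$, and Proposition 6.1 gives
$$|\hat\Psi_j(D')-\hat\Psi_j(D)|\lesssim k/N_\gamma\le\Delta.$$
If there is no alarm, then
$$S_j(D')\ge\hat\Psi_j(D')-2A\Delta\ge S_j(D)-O(\Delta).$$
Since $k/n\le\Delta$, Lemma 6.2 yields $|F(D')-F(D)|\lesssim\Delta$. The output is thus within $O(R_\gamma(n,k))$ of the ATE, simultaneously for all $\Gamma$.

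For Theorem 4.3, use the Case I estimator with $\Delta=R_s(n,k)$, or output $0$ if this exceeds one. It never raises an alarm. Its error on the sample is $O(\Delta)$ with probability at least $0.9$, and any $k$ changes add $O(k/N_s)=O(\Delta)$. ∎

### A.5 Lower bounds in Theorems 4.2 and 4.3

We use the following observation. Couple samples $D_0$ and $D_1$ from two possibly random populations in $\mathcal P$ with an honest database $D^\circ$. Suppose that, with probability at least $0.8$, both of the following hold:

- the two ATEs differ by more than $2\Delta$;
- $D^\circ$ can be obtained from each $D_i$ by at most $k$ permitted operations.

Then no $(k,\Delta)$-audit exists. Otherwise, with probability at least $0.8-3(0.1)>0$, it would output on $D^\circ$ a number within $\Delta$ of both ATEs. If alarms are forbidden, $D^\circ$ need not be honest. Below, $D_0$ is always a sample from the flat population.

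**Lemma A.1.** Suppose that $1/h$ is an integer, $M=h^{-d}\ge n$, and $a=ch^s$ for a sufficiently small $c$. There is a random population in $\mathcal P$ with uniform $Z$ and $|\mathrm{ATE}|\asymp a^2$ whose sample $D_1$ has two properties.

1. The Kullback–Leibler divergence of its law from that of $D_0$ is $O(a^4n^2/M)$.
2. It can be coupled with $D_0$ so that the expected number of differing entries is $O(a^2n^2/M)$.

*Proof.* Take independent uniform signs $\xi_C$ and put $u=a\sum_C\xi_C\psi_C$. With binary $Y$, use the density
$$\tfrac14\big(1+u(Z)(2T+2Y-2)\big).$$
It has $f=1$ and belongs to $\mathcal P$. Its conditional treatment effect is $-u^2/(1-u^2)$, so $|\mathrm{ATE}|\asymp a^2$.

Give both samples the same confounders. Conditionally on these, distinct cells are independent. In a cell with $m$ tuples, the likelihood ratio has the form
$$\tfrac12\prod_{i=1}^m(1+x_i)+\tfrac12\prod_{i=1}^m(1-x_i),\qquad|x_i|\le2a\le1.$$
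Terms of odd degree cancel. The ratio therefore differs from one by at most $\delta_m=4a^22^m\mathbf 1\{m\ge2\}$.

The divergence in this cell is at most $\delta_m^2$. A maximal coupling in the cell changes at most $m\delta_m$ entries in expectation. Since $m$ is binomial with mean $n/M\le1$, we have $\mathbb E[m(m-1)4^m]\lesssim(n/M)^2$. Summing over the $M$ cells proves both claims. ∎

**The term $r_n$.** Perturb the flat density by $cn^{-1/2}(\mathbf e_1-\mathbf e_2)$. This changes the ATE by $2cn^{-1/2}$, and the sample divergence is $O(c^2)$.

If $s<d/4$, use instead Lemma A.1 with $1/h=\lceil n^{2/(4s+d)}\rceil$. This changes the ATE by order $c^2r_n$, with divergence $O(c^4)$.

In either case, for small $c$, Pinsker's inequality gives a coupling with $D_0=D_1$ with probability at least $0.9$. Taking $D^\circ=D_0$ shows that $\Delta_{\rm del}\gtrsim r_n$.

**The remaining terms of $R_\gamma$.** Put
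$$\Delta'=c\max\{k/n,\;(k/n^2)^{2\gamma/(2\gamma+d)}\}$$
for a small constant $c$. We may assume that $\Delta'\ge cr_n$, since otherwise the preceding bound suffices. Note that $K_\gamma(n,\Delta')\le ck$.

Apply Theorem 4.1 with flat $Q$ and shift $\Delta'$. Let $D_1$ be the original sample and $D^\circ$ the repaired database. Obtain $D_0$ by filling the blanks of $D^\circ$ with fresh draws from $Q$.

By Markov's inequality, $|\Gamma|\le k$ with probability at least $0.9$. By Chebyshev's inequality, the ATE gap is at least $\Delta'/2$ with probability $1-O(1/(n\Delta'))\ge0.9$. The observation gives $\Delta_{\rm del}\ge\Delta'/4$. This completes the proof of Theorem 4.2.

**The remaining term of $R_s$.** Both $\Delta_{\rm est}$ and $\Delta_{\rm upd}$ are at least $\Delta_{\rm del}\gtrsim r_n+k/n$. For $k\ge1$, put $x=(k/n^2)^{1/(2s+d)}$. It remains to prove a lower bound of order $x^{2s}$ when $x^{2s}\ge k/n$, or equivalently when $x^d\le1/n$.

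Apply Lemma A.1 with $1/h=\lceil1/x\rceil$. The ATE gap is of order $c^2x^{2s}$, and the expected number of differing entries is $O(c^2k)$. For small $c$, at most $k$ entries differ with probability at least $0.9$.

For updates, take $D^\circ=D_0$. For deletions without alarms, obtain $D^\circ$ by blanking the positions where the two samples differ. The observation completes the proof of Theorem 4.3. ∎

### A.6 Proof of Corollary 4.4

The inverse of $\Delta\mapsto K_\sigma(n,\Delta)$ is
$$k\mapsto\max\{k/n,\;(k/n^2)^{2\sigma/(2\sigma+d)}\}.$$
Scaling $\Delta$ by a constant changes $K_\sigma$ by at most a constant factor. Also $K_\sigma(n,\Delta)\ge1/r_n$ for $\Delta\ge r_n$, so rounding $k$ is harmless. The two thresholds follow from Theorems 4.2 and 4.3.

Finally, $K_\gamma/(n\Delta)=\min\{1,n\Delta^{d/(2\gamma)}\}$. If $\gamma\ge2sd/(4s+d)$, this ratio equals one for every $\Delta\ge r_n$. Otherwise, $s\le\gamma<2sd/(4s+d)$ forces $s<d/4$. Then $r_n=n^{-4s/(4s+d)}$, and the ratio tends to zero polynomially at $\Delta=C_0r_n$. ∎
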